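# Topology Preserving Neural Networks with Uniform Inputs: A Counterexample and a Short Convergence Proof for a Corrected Learning Law

Claude

*Autonomous unpublished manuscript*

*Abstract*— Choi and Horowitz stated that, for uniform inputs, their integrally distributed neural network converges to an ordered codebook with prescribed winning probabilities. This paper shows that the statement is false as it stands. In an example that meets all of their hypotheses, convergence to such a codebook has probability zero for every choice of gains and initial state. The learning law is then corrected in two places. For independent uniform inputs, at least three output weights, an attainable target and an explicit bound on one gain, the corrected law converges almost surely from every initial state. The proof uses one quadratic function and the supermartingale convergence theorem.

## I. INTRODUCTION

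A scalar quantizer preserves topology when its output levels are ordered like their indexes. Kohonen's algorithm [2] learns such quantizers from samples, and its one-dimensional convergence was studied by Bouton and Pagès [3], among others. Horowitz and Alvarez [4] used a conscience mechanism to make all levels win equally often.

Choi and Horowitz [1] proposed a kernel-based law for an arbitrary target distribution. Their Theorem III-A.1 asserts convergence to an optimal codebook when the input is uniform on an unknown interval. Its proof is a sketch, based on a three-term functional, Barbalat's lemma and Ljung's ODE approach [5]. They later applied related ideas to coverage control [6]. That paper was not available for comparison, and the statements below concern [1] only. Le Ny and Pappas [7] and Davison et al. [8] proved convergence of other stochastic algorithms for partitioning and line coverage.

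The theorem of [1] cannot be proved at its stated strength, because it is false. This paper therefore proves a corrected version, with independent uniform inputs throughout. First, Section III replaces a kernel derivative by a central difference and changes the orientation rule. For the resulting law it obtains the full conclusion claimed in [1], under the restrictions listed in the abstract. The proof needs no ODE and no assumption that the weights are bounded or initially ordered. Second, a local result is obtained when only the first change is made. Finally, Section IV disproves the original statement.

The general tools are known. Switching between an objective step and a constraint step is due to Polyak [9]; see [10] for a stochastic version. The estimate for the constraint step is that of the perceptron convergence proof [11]. The supermartingale argument follows Robbins and Siegmund [12], and the passage to a single limit is the quasi-Fejér argument, as in Combettes and Pesquet [13]. Choosing a quadratic function so that cross terms cancel is customary in adaptive control. What is specific here is the use of Eqs. (2) and (14), which produce that cancellation for this network.

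## II. PROBLEM STATEMENT

### A. Optimal codebooks for a uniform input

Let $N\ge3$. The samples $u(0),u(1),\dots$ are independent and uniform on an unknown interval $[u_{min},u_{max}]$ of length $L$, with distribution function $F$. For a codebook vector $\bar u=[u_1\cdots u_N]^T$, set

$$b_0=u_{min},\quad b_\gamma=\frac{u_\gamma+u_{\gamma+1}}2\ \ (1\le\gamma<N),\quad b_N=u_{max},\qquad \lambda_\gamma=b_\gamma-b_{\gamma-1}.\tag{1}$$

The widths $\lambda_1,\dots,\lambda_N$ sum to $L$. Let $p_\gamma$ be the probability that $u_\gamma$ is the level nearest to a sample. If $\bar u$ is strictly increasing, then $p_\gamma=F(b_\gamma)-F(b_{\gamma-1})$. Since $F$ is nondecreasing and $1/L$-Lipschitz, in that case

$$\lambda_\gamma\ge Lp_\gamma\quad\text{whenever }p_\gamma>0.\tag{2}$$

Fix a target probability vector $p^o$ with positive entries. A codebook is *optimal* if

$$u_{min}<u_1<\dots<u_N<u_{max},\qquad \lambda_\gamma=Lp^o_\gamma\ \text{ for all }\gamma.\tag{3}$$

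For a uniform input this is equivalent to Eqs. (9)–(10) of [1]. The target is *compatible* if an optimal codebook exists. By affine invariance, compatibility depends only on $p^o$.

### B. The network and the original learning law

The network has a coefficient vector $\hat c=(\hat c_\nu)_{\nu=1-m}^{N+m}$ and a kernel $K(x,\nu)$. Let $k_\gamma$ and $k'_\gamma$ be the vectors with entries $K(\gamma,\nu)$ and $\partial_xK(\gamma,\nu)$. The output weights and slopes are $\hat u_\gamma=k_\gamma^T\hat c$ and $\hat u'_\gamma=k_\gamma'^T\hat c$. As in [1], the matrix $K$ with rows $k_\gamma^T$ has rank $N$.

Each $\lambda_\gamma(Kc)$ is an affine function of $c$. Its gradient $g_\gamma$ does not involve the unknown interval:

$$g_1=\frac{k_1+k_2}2,\qquad g_\gamma=\frac{k_{\gamma+1}-k_{\gamma-1}}2\ \ (1<\gamma<N),\qquad g_N=-\frac{k_{N-1}+k_N}2.\tag{4}$$

The gains are constants $\beta_1,\beta_2,\beta_3,\phi>0$ and a deterministic sequence with

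$$0<\beta_3\alpha(t)\le1,\qquad\sum_t\alpha(t)=\infty,\qquad\sum_t\alpha(t)^2<\infty.\tag{5}$$

The winner $w=w(t)$ is the index of the weight nearest to $u(t)$, with ties broken by a fixed rule. Starting from a probability vector, the winning probabilities are estimated by

$$\hat p_\gamma(t+1)=\hat p_\gamma(t)+\beta_3\alpha(t)\,[\delta_{\gamma,w}-\hat p_\gamma(t)],\tag{6}$$

so $\hat p(t)$ remains a probability vector. Put $Q_\gamma=1+\phi(\hat p_\gamma-p^o_\gamma)$. The *original law*, Eqs. (27)–(32) of [1], consists of Eq. (6) and

$$\hat c(t+1)=\hat c(t)-\frac{\alpha(t)}{p^o_w}\Big[\beta_1Q_w\,h_w+4\beta_2\min(\hat u'_w,0)\,k'_w\Big].\tag{7}$$

The vector $h_w$ is defined as follows.

- If $\hat u_w$ is the smallest or largest weight, then $h_w=\frac12(k_w+k_i)\operatorname{sign}(\hat u_i-\hat u_w)$, where $\hat u_i$ is the nearest other weight. For increasing weights this gives $h_1=g_1$ and $h_N=g_N$.
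- Otherwise $h_w=s_wk'_w$. The factor $s_w$ is printed in [1] as $\operatorname{sign}(\hat u_w)$, although $\operatorname{sign}(\hat u'_w)$ appears to be intended. The disproof covers both readings.

Only standard martingale facts [14] will be used. A nonnegative supermartingale $Z$ converges almost surely and satisfies $\Pr[\sup_t Z(t)\ge r]\le E[Z(0)]/r$. An $L^2$-bounded martingale converges almost surely.

## III. A CORRECTED INTEGRALLY DISTRIBUTED NETWORK

### A. Influence coefficient learning algorithm

The first change is to use $g_w$ in place of $h_w$. The second is to test the gaps between the weights, instead of the slope at the winner. Define linear forms in $\bar u$ by

$$\ell=\frac{u_3-u_1}{2p^o_2},\quad d_j=u_{j+1}-u_j\ \ (1\le j<N),\quad d_0=2p^o_1\ell-d_1,\quad d_N=2p^o_N\ell-d_{N-1}.$$

If $\lambda_\gamma=Lp^o_\gamma$ for all $\gamma$, substitution gives

$$\ell=L,\qquad d_0=2(u_1-u_{min}),\qquad d_N=2(u_{max}-u_N).\tag{8}$$

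Let $v$ be an optimal codebook for $[0,1]$. Fix $0<\varepsilon<\min_jd_j(v)$, and define vectors $a_0,\dots,a_N$ by

$$a_j^Tc=d_j(Kc)-\varepsilon\,\ell(Kc).\tag{9}$$

These choices use only $p^o$ and $K$. For an equiprobable target, any $0<\varepsilon<1/N$ will do. The *corrected law* takes one of two steps at each time.

*Tracking step:* If $a_j^T\hat c(t)>0$ for all $j$, update $\hat p$ by Eq. (6) and set

$$\hat c(t+1)=\hat c(t)-\alpha(t)\beta_1\frac{Q_w}{p^o_w}\,g_w.\tag{10}$$

*Ordering step:* Otherwise take the least $j$ with $a_j^T\hat c(t)\le0$, leave $\hat p$ unchanged, and set

$$\hat c(t+1)=\hat c(t)+\alpha(t)\beta_2\,a_j.\tag{11}$$

Introduce the sets

$$\mathcal A=\{c:\lambda_\gamma(Kc)=Lp^o_\gamma\ \ \forall\gamma\},\qquad \mathcal S=\{c\in\mathcal A:a_j^Tc\ge0\ \ \forall j\}.$$

The tests have three properties.

(a) *At a tracking step the weights are strictly increasing.* Since $d_0+d_1=2p_1^o\ell$ and $\ell(v)=1$, we have $\varepsilon<p_1^o$. Adding tests $0$ and $1$ gives $2(p_1^o-\varepsilon)\ell>0$. Hence $\ell>0$, and every $d_j>0$.

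(b) *If $c\in\mathcal S$, then $Kc$ is optimal.* This follows from Eq. (8) and $d_j\ge\varepsilon L>0$.

(c) *Some $c^o\in\mathcal S$ has $a_j^Tc^o>0$ for all $j$.* Since $K$ has rank $N$, we can solve $k_\gamma^Tc^o=u_{min}+Lv_\gamma$ for all $\gamma$. Then $a_j^Tc^o=L(d_j(v)-\varepsilon)$.

**Theorem III-A.1:** *Let $N\ge3$, let $K$ have rank $N$, and let the inputs be independent and uniform on an unknown interval. Let $p^o$ be compatible, let $\varepsilon$ be as above, and let the gains satisfy Eq. (5) and $\phi\max_\gamma p^o_\gamma<1$. Then under the corrected law, from every initial state, almost surely $\hat u(t)$ converges to an optimal codebook vector and $\hat p(t)\to p^o$.*

*Proof:* Write $e=p-p^o$ and $\hat e=\hat p-p^o$, where $p$ is the winning distribution of the current weights. For $c^*\in\mathcal S$ define

$$W=\frac{|\hat c-c^*|^2}{2\beta_1L}+\frac{\phi\,|\hat e|^2}{2\beta_3}.\tag{12}$$

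We first show that, with $E_t$ denoting expectation given the samples before time $t$,

$$E_t\,W(t+1)\le W(t)-\alpha(t)D(t)+C\alpha(t)^2,\qquad D(t)\ge0.\tag{13}$$

We have $0<1-\phi\max_\gamma p_\gamma^o\le Q_\gamma\le1+\phi$. All increments are therefore bounded by a constant times $\alpha(t)$. This gives the last term of Eq. (13), with a deterministic $C$. It remains to compute the coefficient of $\alpha(t)$.

At an ordering step that coefficient is $\beta_2a_j^T(\hat c-c^*)/(\beta_1L)$. Since $a_j^T\hat c\le0$, we may take $D=\beta_2a_j^Tc^*/(\beta_1L)$.

At a tracking step, $g_\gamma^T(\hat c-c^*)=\lambda_\gamma-Lp^o_\gamma$. By (a) and Eq. (2), this is at least $Le_\gamma$ whenever $p_\gamma>0$. The coefficient is therefore at most

$$-\sum_\gamma\frac{p_\gamma}{p^o_\gamma}Q_\gamma e_\gamma+\phi\,\hat e^T(e-\hat e).$$

Now $p_\gamma/p_\gamma^o=1+e_\gamma/p_\gamma^o$, $Q_\gamma=1+\phi\hat e_\gamma$ and $\sum_\gamma e_\gamma=0$. Hence

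$$\sum_\gamma\frac{p_\gamma}{p^o_\gamma}Q_\gamma e_\gamma=\phi\,\hat e^Te+\sum_\gamma\frac{Q_\gamma e_\gamma^2}{p^o_\gamma}.\tag{14}$$

The cross terms cancel, and Eq. (13) holds with $D=\sum_\gamma Q_\gamma e_\gamma^2/p^o_\gamma+\phi|\hat e|^2$.

By Eq. (13), $Z(t)=W(t)+C\sum_{s\ge t}\alpha(s)^2$ is a nonnegative supermartingale, and $E\sum_t\alpha(t)D(t)\le Z(0)$. Thus almost surely $W$ converges and $\sum_t\alpha D<\infty$. This holds simultaneously for all $c^*$ in a countable dense subset of $\mathcal S$ containing $c^o$. Fix such a sample path. Since $\sqrt W$ is Lipschitz in $c^*$, uniformly in $t$, $W$ converges on this path for *every* $c^*\in\mathcal S$.

Take $c^*=c^o$. Then $\hat c$ is bounded, and $\liminf D=0$ because $\sum\alpha=\infty$. By (c), $D$ is bounded away from zero at ordering steps. So there is a sequence of tracking times along which $e\to0$, $\hat e\to0$ and $\hat c$ tends to a limit $c^\infty$.

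The tests give $a_j^Tc^\infty\ge0$, and Eq. (2) gives $\lambda_\gamma(Kc^\infty)\ge Lp^o_\gamma$. Both sides of the latter inequalities sum to $L$, so they are equalities. Hence $c^\infty\in\mathcal S$.

Finally take $c^*=c^\infty$. Then $W$ converges and has a subsequence tending to $0$. Therefore $\hat c(t)\to c^\infty$ and $\hat p(t)\to p^o$. By (b), $Kc^\infty$ is optimal. $\diamondsuit$

*Remark III-A.2:* The sketch in [1] is claimed only for some values of $\beta_3$ and $\phi$. Here all $\beta_1,\beta_2,\beta_3>0$ and all $0<\phi\le1$ are allowed. On the other hand, [1] calls the input only stationary, whereas independence is assumed here. Some such assumption is necessary: the sequence $u(t)\equiv u(0)$ is stationary and uniform, but does not reveal the interval.

*Remark III-A.3:* The interpolant $\hat u(x)=\sum_\nu K(x,\nu)\hat c_\nu$ can be controlled as well. Suppose that the kernel is $C^1$, and that some $c^o$ with $Kc^o$ optimal has an interpolant of positive slope on $[\frac12,N+\frac12]$. Add the tests $\partial_x\hat u(x)>\varepsilon\ell$ for all $x$ in that interval, with $\varepsilon$ so small that $c^o$ passes every test. Use a most violated test in Eq. (11). The test vectors form a compact set, so the proof is unchanged. The limiting interpolant has slope at least $\varepsilon L$, and is an increasing diffeomorphism onto its image.

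### B. Local convergence with the original orientation rule

**Corollary III-B.1:** *Keep the assumptions of Theorem III-A.1, but run Eqs. (6)–(7) with $s_w=\operatorname{sign}(\hat u'_w)$, and with $k'_\gamma$ replaced by $g_\gamma$ for $1<\gamma<N$, also in $\hat u'_\gamma$. Let $c^*$ be the point of $\mathcal A$ nearest to $\hat c(0)$. Suppose that throughout the closed ball of radius $R$ about $c^*$,*

$$u_{min}<\hat u_1<\dots<\hat u_N<u_{max},\qquad \hat u'_1\ge0,\qquad\hat u'_N\ge0.$$

*Then $\hat u(t)$ converges to the optimal codebook $Kc^*$ with probability at least $1-2\beta_1LZ(0)/R^2$, where $Z(0)=W(0)+C\sum_t\alpha(t)^2$.*

*Proof:* Inside the ball, Eq. (7) coincides with Eq. (10). The tracking estimate used only increasing weights and $c^*\in\mathcal A$, so Eq. (13) holds until the first exit. An exit forces $Z>R^2/(2\beta_1L)$. The maximal inequality for the stopped process bounds its probability by $2\beta_1LZ(0)/R^2$.

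On almost every other path, as before, $W$ converges, and along a subsequence $\hat e\to0$ and $\hat c\to c^\infty\in\mathcal A$. All increments of $\hat c$ lie in the span of the $g_\gamma$, which is the normal space of $\mathcal A$. Hence $c^\infty=c^*$ and $W\to0$. $\diamondsuit$

## IV. COUNTEREXAMPLES

### A. Failure of the original law

Put $\eta_\gamma=g_\gamma$ for $\gamma\in\{1,N\}$ and $\eta_\gamma=k'_\gamma$ otherwise. Consider an optimal codebook with positive slopes, $s_\gamma=1$ and $\hat p=p^o$. There the mean increment in Eq. (7) is $-\alpha\beta_1\sum_\gamma\eta_\gamma$. Although $\sum_\gamma g_\gamma=0$, the sum $\sum_\gamma\eta_\gamma$ need not vanish. The next result shows that this bias can rule out convergence.

**Proposition IV-A.1:** *Let the inputs be independent and uniform, with $u_{min}>0$. Suppose that some coordinate $\nu$ satisfies*

$$k'_{\gamma,\nu}\le0\ \text{ for all }\gamma,\qquad\Delta:=\sum_\gamma\eta_{\gamma,\nu}>0.\tag{15}$$

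*Then under the original law, $\hat u(t)$ converges to an optimal codebook with probability zero. This holds for either reading of $s_w$, all positive gains satisfying Eq. (5), and every initial state.*

*Proof:* Let $\xi_\gamma(t)=\delta_{\gamma,w(t)}-p_\gamma(t)$. The series $\sum_t\alpha(t)\xi(t)$ is an $L^2$-bounded martingale, so it converges almost surely. Fix a path on which it converges, and suppose that $\hat u(t)$ tends to an optimal codebook. Then $p(t)\to p^o$, and the weights are eventually positive and strictly increasing.

Put $r(t)=\beta_3\sum_{s\ge t}\alpha(s)\xi(s)$, which tends to $0$, and $q=\hat p+r$. Eq. (6) becomes

$$q(t+1)=(1-\beta_3\alpha)\,q(t)+\beta_3\alpha\,[p(t)+r(t)].$$

Hence $q\to p^o$, so $\hat p\to p^o$ and $Q_\gamma\to1$. We now derive two incompatible growth estimates in terms of $\tau(t)=\sum_{s<t}\alpha(s)$.

Since $k'_{w,\nu}\le0$, we have $s_wk'_{w,\nu}\ge k'_{w,\nu}$ and $\min(\hat u'_w,0)k'_{w,\nu}\ge0$. For large $t$, Eq. (7) therefore gives

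$$\hat c_\nu(t+1)-\hat c_\nu(t)\le-\alpha(t)\beta_1Q_w\eta_{w,\nu}/p^o_w.$$

Also $\tau(t)^{-1}\sum_{s<t}\alpha(s)\delta_{\gamma,w(s)}\to p^o_\gamma$ for every $\gamma$. Summing yields

$$\limsup_{t\to\infty}\ \hat c_\nu(t)/\tau(t)\le-\beta_1\Delta<0.\tag{16}$$

Next let $P$ be the orthogonal projection onto $\ker K$, and let $z=P\hat c$. Since $K\hat c$ is bounded, so is $\hat c-z$. Thus $z^Tk'_w=\hat u'_w+O(1)$. Because $Pg_1=Pg_N=0$, for large $t$ we have

$$z(t+1)=z(t)-\alpha\,\theta\,Pk'_w,\qquad\theta=As_w+Bn,\qquad n=\min(\hat u'_w,0).$$

Here $B=4\beta_2/p^o_w$, while $A=\beta_1Q_w/p^o_w$ for $1<w<N$ and $A=0$ otherwise.

Under either reading, $s_w=1$ when $\hat u'_w>0$. Hence $\theta\hat u'_w\ge Bn^2-A|n|$, and $|\theta|=O(1+|n|)$. It follows that

$$|z(t+1)|^2-|z(t)|^2\le\alpha\big[-2Bn^2+O(1+|n|)+O(\alpha)(1+n^2)\big].$$

Since $\alpha\to0$, the bracket is eventually bounded above by a constant. Therefore $|\hat c(t)|=O(\sqrt{\tau(t)})$, contradicting Eq. (16). $\diamondsuit$

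### B. Two kernels to which the proposition applies

*A smooth kernel meeting all hypotheses of [1]:* Let $\kappa$ be the convolution of $\max(1-|x|,0)$ with a smooth even probability density supported in $[-\frac14,\frac14]$. Take $K(x,\nu)=\kappa(x-\nu)$, $m=1$, any $N\ge3$, the target $p^o_\gamma=1/N$, and inputs uniform on $[1,2]$.

This kernel is smooth, symmetric, nonnegative and compactly supported. It has $\kappa(1)>0$, $\kappa'(1)=-\frac12$, and $\kappa(j)=\kappa'(j)=0$ for integers $j\ge2$. The first nonzero entry of $k_\gamma$ is at $\nu=\gamma-1$, so $K$ has rank $N$.

The kernel reproduces affine functions on $[\frac12,N+\frac12]$. In particular, it represents exactly the target homeomorphism $x\mapsto1+(x-\frac12)/N$, as Eq. (16) of [1] requires. The values of this map at $1,\dots,N$ form an optimal codebook.

Eq. (15) holds at $\nu=0$, with $\Delta=\kappa(1)/2$. **Theorem III-A.1 of [1] is therefore false.**

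*The kernel simulated in [1]:* Take $N=38$, $m=2$ and the Gaussian with $\sigma=1.5$, truncated beyond $3\sigma$. Put $G(j)=e^{-2j^2/9}$. At $\nu=-1$ all $k'_{\gamma,\nu}\le0$, and

$$\sigma\sqrt{2\pi}\,\Delta\ \ge\ \frac{G(2)+G(3)}2-\frac49\sum_{j\ge3}jG(j)-G(38)\ >\ 0.273-0.241-0.001\ >\ 0.$$

So the proposition also applies to this network, when it is driven by uniform inputs on a positive interval. This does not conflict with the simulations of [1], which use nonuniform inputs and a finite horizon.

### C. A spurious rest point of the orientation rule

The sketch in [1] also asserts that the mean tracking and orientation terms can cancel only if both vanish. This fails even after the first correction, which is the reason for the second.

Take $N=3$, $m=1$, $\hat u_\gamma=\hat c_\gamma$ and $\hat u'_\gamma=(\hat c_{\gamma+1}-\hat c_{\gamma-1})/2$, so that $k'_2=g_2$. Let $s_w=\operatorname{sign}(\hat u'_w)$ and $p^o_\gamma=\frac13$, with inputs uniform on $[0,1]$. For $0<\rho<\frac13$ consider the state

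$$\hat c=\big(0,\ \tfrac12+\rho,\ \tfrac12,\ \tfrac12-\rho,\ 1\big),\qquad\hat p=p=\big(\tfrac{1-\rho}2,\ \rho,\ \tfrac{1-\rho}2\big).$$

Here $h_\gamma=-g_\gamma$ for all $\gamma$, $\hat u'_2=-\rho$ and $\hat u'_1=\hat u'_3=\frac14$. Since $g_1+g_3=-g_2$, the mean increment in Eq. (7) is

$$3\alpha\Big[(\beta_1Q_2+4\beta_2\rho)\rho-\beta_1Q_1\tfrac{1-\rho}2\Big]g_2.$$

The bracket is negative at $\rho=0$ and equals $4\beta_2/9$ at $\rho=\frac13$, so it vanishes in between. The mean increment of $\hat p$ is also zero. For every choice of gains, the averaged ODE thus has a rest point with decreasing weights and $p\ne p^o$.

## V. CONCLUSIONS

The convergence theorem of [1] does not hold for the learning law stated there. With central differences and a switching ordering rule, its conclusion holds almost surely from every initial state. This requires independent uniform inputs, $N\ge3$, a compatible target and $\phi\max_\gamma p^o_\gamma<1$. The proof reduces to the width inequality (2) and the identity (14). Nonuniform and dependent inputs are not treated here.
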